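# On Time Series with Latent Variable Structure

Claude

*Autonomous unpublished manuscript*

**Abstract.** In their analysis of multivariate singular spectrum analysis (mSSA), Agarwal, Alomar and Shah introduce time series whose Hankel matrix follows a latent variable model, $f(t+s-1)=g(\theta_t,\omega_s)$, with $g$ being $\alpha$-Hölder in $\theta_t\in[0,1)^K$. Nothing is assumed about how $\theta_t$ evolves. We ask what such a series can look like, and show that it must be seasonal, with a bounded number of seasonal lags. At every accuracy $\delta$, there are $O(K^2+K/\alpha)$ integers that generate a progression of density at least of order $\delta^{K/\alpha}$, along which seasonal differences of $f$ of a fixed order are uniformly $O(\delta)$. This density is optimal. As a consequence, we determine the minimax squared error of forecasting $H$ steps ahead from $T$ noisy observations. Up to constants, it is $(\log T/T)^{2\alpha/(2\alpha+K)}+(H/T)^{2\alpha/K}$. For one-step errors averaged over time, the logarithm disappears. Both rates are attained in polynomial time, with missing data allowed and no spectral assumptions. The first rate cannot be deduced from the low-rank approximations through which this model has so far been studied.

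## 1 Introduction

Latent variable models are a standard way to describe a matrix that is structured but not exactly low-rank. Each row has a hidden feature, and these features may be arbitrary. In a Hankel matrix, however, each row is a shift of the previous one. This paper studies what the two requirements imply together.

**Setup.** Write $[T]=\{1,\dots,T\}$, and let $f$ be a deterministic time series. For $t\in[T]$, the value $X(t)=f(t)+\eta(t)$ is revealed with probability $\rho$ and is otherwise missing. The noise terms $\eta(t)$ are independent and centered, and their variances may change with $t$.

**Goal.** We want (i) a description of the series whose Hankel matrix has a latent variable representation, and (ii) the best possible forecast of $f(T+H)$ for such a series.

### 1.1 Latent Variable Time Series

Property 2.7 of [1] requires that
$$f(t+s-1)=g(\theta_t,\omega_s),\qquad t,s\in[T],$$
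where every $g(\cdot,\omega_s)$ is $\alpha$-Hölder on $[0,1)^K$. Proposition 2.5 of [1] shows that the Hankel matrix is then entrywise within $O(G^{-\alpha/K})$ of a matrix of rank $G$, for every $G$. The guarantees of [1] use the model only through this approximation.

**What Are These Series?** For bilinear $g$, Kronecker's theorem gives the answer: they are linear recurrent formulae (LRFs). For nonlinear $g$, the definition has $KT$ free latent coordinates and no dynamics. Does the Hankel constraint force any dynamics on $f$? If so, does it help with prediction? We know of no earlier work on these questions.

### 1.2 Our Contributions

**A Structure Theorem.** Every bounded latent variable time series is nearly annihilated by seasonal differences along a large progression of lags (Theorem 2.1). The number of generators of the progression is independent of $T$ and of the accuracy, and its size is optimal up to a constant.

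**Exact Minimax Rates in Polynomial Time.** There are only polynomially many such progressions. Searching over them gives forecasts that are minimax optimal up to constants, both at a given time and on average (Theorems 4.1–4.3). Hiding the latent variables costs a power of $\log T$ at a given time, and only a constant on average.

**Separation from Low-Rank Analysis.** If we assume only the conclusion of Proposition 2.5 of [1], every method has a polynomially larger worst-case error at a given time. For $\alpha\le K/2$, that error is at least of order $1/\log T$ (Proposition 4.1).

*Table 1: Squared error for one series, with $\rho=1$ and $H=1$.*

| Approach | At a given time | Averaged over time |
|---|---|---|
| Bounds of [1] | – | at best $T^{-\alpha/(2\alpha+K)}$ |
| Any method, given only the low-rank approximations | at best $T^{-(1-K/(2\alpha))_+}/\log T$ | – |
| This work (upper and lower bounds) | $(\log T/T)^{2\alpha/(2\alpha+K)}$ | $T^{-2\alpha/(2\alpha+K)}$ |

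### 1.3 Literature Review

**SSA and mSSA.** The closest work is [1], which builds on [2] and on the piecewise polynomial approximation of Xu [16]. For one series whose Hankel matrix is within $\epsilon$ of rank $G$, its error bounds are at least of order $G/\sqrt T+\epsilon^2$. Optimizing over $G$ gives the first row of Table 1. These bounds also require well-balanced singular values.

**Adaptive Filtering.** Juditsky and Nemirovski [8] predict at a given time when some unknown filter $\varphi$ predicts well. Their bound loses a power of $\sqrt T\|\varphi\|_2$, which in our model can be a power of $T$. Later work [7, 9] treats signals in or near a shift-invariant subspace, and Ostrovskii [9] obtains near-minimax mean-squared error for LRFs. Proposition 4.1 also covers approximation by LRFs, so our rate at a given time is not available by that route. Forecasting with a hidden manifold is studied in [11] under a stochastic model for the trajectory. We assume no such model.

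**Almost Periodicity and Progressions.** Bochner [3] showed that a function with a precompact set of translates is almost periodic. Cartwright [4] bounded the number of basic frequencies of an almost periodic flow by the dimension of its state space. Theorem 2.1 is a quantitative, finite-horizon relative of these results. General Freiman-type theorems [6] produce progressions whose rank grows as the density falls. We use density bounds at all scales, together with the rank reduction of Tao and Vu [12], to keep the rank bounded.

**Borrowed Tools.** Our selection rule is a version of that of Goldenshluger and Lepski [5]. The online method is exponential weighting, as in Yang [17]. The lower bounds use standard testing arguments [13]. We also use three classical devices of approximation theory: Fekete interpolation points, Jackson-type kernels made from finite differences, and the trade-off between norm and error that defines real interpolation spaces.

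## 2 Latent Variable Model and Its Seasonal Structure

### 2.1 The Model

Fix $\alpha,\mathcal L,\Gamma>0$ and an integer $K\ge1$. Let $\ell$ be the largest integer strictly below $\alpha$. As in [1], $\mathcal H(\alpha,\mathcal L)$ is the set of $\ell$ times differentiable functions $g$ on $[0,1)^K$ with
$$\sum_{|\iota|=\ell}\frac1{\iota!}\,|\partial^\iota g(x)-\partial^\iota g(x')|\le\mathcal L\|x-x'\|_\infty^{\alpha-\ell}.$$
By Taylor's theorem, on any cube of side $h$ such a function is within $\mathcal Lh^\alpha$ of a polynomial of degree at most $\ell$.

**Definition 2.1 (LVM series).** A series $f:[2T-1]\to[-\Gamma,\Gamma]$ is an *LVM series* if there are $\theta_1,\dots,\theta_T\in[0,1)^K$ and $g_1,\dots,g_T\in\mathcal H(\alpha,\mathcal L)$ such that $f(t+s-1)=g_s(\theta_t)$ for all $t,s\in[T]$.

This is Property 2.7 of [1], with $g_s=g(\cdot,\omega_s)$, together with the boundedness that [1] imposes on its factors.

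**Property 2.1.** The series $f$ is a sum of $R$ LVM series, each with its own latent variables.

**Property 2.2.** The noise terms and the observation indicators are mutually independent. Each time is observed with known probability $\rho\in(0,1]$, and $\mathbb Ee^{\lambda\eta(t)}\le e^{\lambda^2\gamma^2/2}$ for all real $\lambda$.

**Interpretation.** Property 2.1 covers each series in the spatio-temporal factor model of [1] when the temporal factors are LVM series. Examples of LVM series include:

- quasi-periodic series $F(t\omega)$, with $\omega\in\mathbb R^K$ and $F$ Hölder on the $K$-dimensional torus;
- Lipschitz outputs of a system $\theta_{t+1}=\Psi(\theta_t)$ on $[0,1)^K$ whose iterates are uniformly Lipschitz, with $\alpha=1$;
- arbitrary patterns of period $p$ and amplitude a small multiple of $p^{-\alpha/K}$ (Lemma E.1).

**Notation.** Positive constants $c,C$ depend only on $\alpha,K,\mathcal L,\Gamma,R,\gamma$ and may change between lines. Series are extended by zero outside their domain. Let $(B^vf)(t)=f(t-v)$ and $\Delta_v=1-B^v$. A *filter* is a finite sum $W=\sum_kw_kB^k$. Its *lags* are the $k$ with $w_k\ne0$, its *reach* is the largest such $|k|$, and $\|W\|_p$ is the $\ell_p$ norm of its coefficients. Filters commute.

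### 2.2 LVM Series Are Seasonal

**Definition 2.2 (Progression).** A *progression of rank at most $d$* is a set
$$P=\{n_1u_1+\dots+n_du_d:\ n_i\in\mathbb Z,\ |n_i|\le L_i\},$$
where the $u_i$ and $L_i$ are nonnegative integers.

Set
$$\beta=2K\alpha,\qquad m=\lfloor\beta\rfloor+2,\qquad \kappa=1+(\beta+1)K/\alpha,\qquad d=2\lfloor\kappa\rfloor+1.$$
In particular, $d\le4K^2+2K/\alpha+3$.

**Theorem 2.1 (Seasonal Structure).** *Let $f$ be an LVM series and let $\delta\in(0,1]$. Let $S\ge1$ and $b\ge0$ be integers with $b+S\le T$. There is a progression $P\subseteq[-S,S]$ of rank at most $d$ with*
$$|P|\ge cS\delta^{K/\alpha}$$
*such that*
$$|\Delta_v^mf(t)|\le C\delta\qquad\text{for all }v\in P\text{ and }b+2mS\le t\le b+T-2mS.$$
*The progression depends on $f$ only through $\theta_1,\dots,\theta_T$.*

**Interpretation.** The generators $u_1,\dots,u_d$ act as seasonal lags. For every $v\in P$, the value $f(t)$ is within $C\delta$ of a fixed combination of $f(t-v),\dots,f(t-mv)$. Averaging these predictions over $v$ reduces noise. The parameter $b$ only positions the time window.

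The size bound is optimal up to a constant. Take a prime $p>m$, and let $f$ equal $a=cp^{-\alpha/K}$ on the multiples of $p$ and zero elsewhere. If $p\nmid v$, then $\Delta_v^mf=a$ at each multiple of $p$. So only multiples of $p$ can serve as lags at an accuracy better than $a$, and their density is of order $a^{K/\alpha}$.

**Technical Innovations.** For $\alpha>1$, two rows whose latent variables are at distance $h$ can differ by order $h$, far more than the target $h^\alpha$. We instead approximate their difference by a small combination of other rows, at all scales at once. A count of cells in a polynomial arrangement shows that this costs only a constant factor in the number of usable lags. A telescoping identity then turns these relations into one bound on $\Delta_v^mf$. Finally, we show that any seminorm on $\mathbb Z$ with polynomially large balls contains a large progression of bounded rank in its unit ball.

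## 3 Forecasting Algorithm

Let $Y(t)=X(t)/\rho$ if time $t$ is observed, and $Y(t)=0$ otherwise. Put $S=\lfloor T/(24Rm)\rfloor$. To *clip* a number is to project it onto $[-R\Gamma,R\Gamma]$.

**Candidate Filters.** Fix a horizon $H\ge1$ and an integer $M\ge1$. Consider the sets $E=P\cap[H,\infty)$ with $|E|\ge M$, where $P\subseteq[-S,S]$ is a progression of rank at most $d$. Define
$$D_E=\frac1{|E|}\sum_{v\in E}\Delta_v^m,\qquad \Phi(M,H)=\{1-D_{E_1}\cdots D_{E_R}\},$$
where $E_1,\dots,E_R$ range over these sets. Each $P$ can be written with all $u_i,L_i\le S$, so $|\Phi(M,H)|\le T^{2dR}$. If the family is empty, both algorithms below output zero.

### 3.1 Forecasting at a Given Time

1. **(Form Candidates)** Let $\Phi=\Phi(M,H)$ with $M=\lceil T(\log T/(\rho T))^{K/(2\alpha+K)}\rceil$.
2. **(Score)** For $\varphi\in\Phi$, compute $\operatorname{score}(\varphi)=\max_{\varphi'\in\Phi}|(\varphi'(1-\varphi)Y)(T+H)|$.
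3. **(Output)** Let $\hat\varphi$ minimize the score. Clip $(\hat\varphi Y)(T+H)$ to obtain $\hat f(T+H)$.

Every filter applied to $Y$ has all its lags at least $H$, so only observations up to time $T$ are used.

### 3.2 Online Forecasting

Let $\mathcal T$ be the set of integers in $(3T/4,T]$.

1. **(Form Candidates)** Let $\Phi=\Phi(M,1)$ with $M=\lceil T(\rho T)^{-K/(2\alpha+K)}\rceil$.
2. **(Weight)** Let $p_\varphi(t)$ be the clipped value of $(\varphi Y)(t)$. At time $t\in\mathcal T$, form probability weights
$$w_t(\varphi)\propto\exp\Big(-c_0\rho\sum_{t'\in\mathcal T,\ t'<t}(Y(t')-p_\varphi(t'))^2\Big),$$
where $c_0$ is a small constant fixed in Appendix D.
3. **(Output)** Predict $\hat f(t)=\sum_\varphi w_t(\varphi)p_\varphi(t)$.

Both algorithms use at most $T^{4dR+O(1)}$ arithmetic operations.

## 4 Theoretical Results

### 4.1 Error Metrics

We use two out-of-sample metrics:
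$$\mathrm{ForErr}(H)=\mathbb E\big(\hat f(T+H)-f(T+H)\big)^2,\qquad \mathrm{AvgErr}=\frac1{|\mathcal T|}\sum_{t\in\mathcal T}\mathbb E\big(\hat f(t)-f(t)\big)^2.$$
In the second, $\hat f(t)$ uses only data from before time $t$. Throughout this section, $T\ge4$ and $1\le H\le T/4$.

### 4.2 Finite Sample Analysis

**Theorem 4.1 (Forecasting at a Given Time).** *Under Properties 2.1 and 2.2, with probability at least $1-T^{-10}$, the algorithm of Section 3.1 satisfies*
$$\big(\hat f(T+H)-f(T+H)\big)^2\le C\left[\Big(\frac{\log T}{\rho T}\Big)^{\frac{2\alpha}{2\alpha+K}}+\Big(\frac HT\Big)^{\frac{2\alpha}K}\right].$$
*The same bound holds for $\mathrm{ForErr}(H)$.*

**Theorem 4.2 (Online Forecasting).** *Under Properties 2.1 and 2.2, the algorithm of Section 3.2 satisfies*
$$\mathrm{AvgErr}\le C\left[(\rho T)^{-\frac{2\alpha}{2\alpha+K}}+\frac{\log T}{\rho T}\right].$$

**Interpretation.** Forecasting $T^{2\alpha/(2\alpha+K)}$ steps ahead has the same rate as forecasting one step ahead. Theorem 4.1 also gives entrywise imputation. Definition 2.1 is preserved when $T$ decreases, so we may estimate $f(t)$ from the first $t-1$ observations. By a union bound, the rate for $H=1$ then holds simultaneously for all $t\in[T/2,T]$.

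### 4.3 Lower Bounds

**Theorem 4.3 (Optimality).** *Let the noise be $\mathcal N(0,\gamma^2)$ with $\gamma>0$, and let $\rho T$ exceed a sufficiently large constant. For every estimator, with suprema taken over LVM series,*
$$\sup_f\mathrm{ForErr}(H)\ge c\left[\Big(\frac{\log(\rho T)}{\rho T}\Big)^{\frac{2\alpha}{2\alpha+K}}+\Big(\frac HT\Big)^{\frac{2\alpha}K}\right].$$
*Moreover, both $\sup_f\mathrm{ForErr}(H)$ and $\sup_f\mathrm{AvgErr}$ are at least $c(\rho T)^{-2\alpha/(2\alpha+K)}$, even if $\theta_1,\dots,\theta_T$ are revealed.*

**Interpretation.** The upper and lower bounds match up to constants whenever $\rho\ge T^{-a}$ for a fixed $a<1$. If the latent variables are revealed, the progression of Theorem 2.1 is known. Inequality (9) below then gives $\mathrm{ForErr}(1)\le C(\rho T)^{-2\alpha/(2\alpha+K)}$. The logarithm in Theorem 4.1 is therefore exactly the cost of not seeing them.

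**Proposition 4.1 (Low-Rank Approximation Is Not Enough).** *Consider the series bounded by $1$ that, for every $G\ge1$, are uniformly within $G^{-\alpha/K}$ of an LRF of order at most $G$. With $\rho=1$ and standard Gaussian noise, every estimator satisfies, over this class,*
$$\sup_f\mathrm{ForErr}(1)\ge\frac{c}{\log T}\,T^{-(1-K/(2\alpha))_+}.$$

**Interpretation.** These series are $(G,G^{-\alpha/K})$-Hankel representable for every $G$, in the terminology of [1]. The exponent $(1-K/(2\alpha))_+$ is always strictly below $2\alpha/(2\alpha+K)$. Replacing the latent variable model by its low-rank approximations thus discards information needed for optimal forecasting.

## 5 Conclusion

A latent variable model on a Hankel matrix forces seasonality with a bounded number of lags, although it assumes nothing about the latent trajectory. This structure yields the exact minimax forecasting rates and polynomial-time methods that attain them. The running time has a large exponent, and the algorithms take the model parameters as inputs. It remains open to find the smallest possible rank in Theorem 2.1, and to attain the rate of Theorem 4.1 at a cost comparable to that of mSSA.

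## Overview of Appendix

Appendix A partitions the rows of the Hankel matrix. Appendix B uses the partitions to define a seminorm on lags. Appendix C finds a progression in its unit ball and completes the proof of Theorem 2.1. Appendices D and E prove the statistical upper and lower bounds.

## A Proofs - Partitioning the Rows

In Appendices A and B, $f,\delta,S,b$ are as in Theorem 2.1. Put $A=\{b+1,\dots,b+S\}$ and $I=[b+S,\,b+T]$.

### A.1 Classic Results

In the following two results, $C$ depends only on $K$ and $\ell$.

**Theorem A.1 ([14, 10]).** *Any $n$ real polynomials of degree at most $\ell$ on $\mathbb R^K$ realize at most $C(n+1)^K$ sign vectors in $\{-,0,+\}^n$.*

**Theorem A.2 ([15]).** *Let $Z$ be the zero set in $[0,1]^K$ of a nonzero real polynomial of degree at most $\ell$. For $0<x\le\sqrt K$, the $x$-neighborhood of $Z$ has volume at most $Cx$.*

Consequently, if a cube is divided into $n^K$ congruent subcubes, such a zero set meets at most a fraction $C/n$ of them.

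### A.2 The Partition Lemma

**Lemma A.1.** *For each integer $J\ge0$ there is a partition $\Pi_J$ of $A$ into at most $C2^{JK}$ classes, depending on $f$ only through the $\theta_a$, with the following property. If $a,a'$ are in the same class and $x>0$, there is a filter $W$ of reach at most $S$ such that*
$$\|W\|_1\le x,\qquad |(\Delta_{a-a'}-W)f|\le C_12^{-J\alpha}x^{-\beta}\quad\text{on }I. \tag{1}$$
*Here $C_1\ge1$ is a constant.*

*Proof.* For $0\le j\le J$, put $x_j=2^{-(J-j)/(2K)}$. Let $\nu$ be the dimension of the space of polynomials of degree at most $\ell$ in $K$ variables.

**Step 1: Interpolation in each cube.** Let $Q$ be a half-open dyadic cube of side $2^{-j}$, with $j\le J$, for which $A_Q=\{a\in A:\theta_a\in Q\}$ is nonempty. Restrict the polynomials of degree at most $\ell$ to $\{\theta_a:a\in A_Q\}$. Choose polynomials whose restrictions form a basis of the resulting space, of dimension $\nu_Q\le\nu$. Then choose $a_1,\dots,a_{\nu_Q}\in A_Q$ to maximize the absolute determinant of their evaluation matrix.

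By Cramer's rule, there are polynomials $p_{Q,i}$ of degree at most $\ell$ such that
$$|p_{Q,i}(\theta_a)|\le1,\qquad p(\theta_a)=\sum_ip_{Q,i}(\theta_a)\,p(\theta_{a_i})$$
for every $a\in A_Q$ and every polynomial $p$ of degree at most $\ell$. Applying this to a Taylor polynomial of $g_s$ on $Q$ gives
$$\Big|f(a+s-1)-\sum_ip_{Q,i}(\theta_a)f(a_i+s-1)\Big|\le(1+\nu)\mathcal L2^{-j\alpha}\tag{2}$$
for $a\in A_Q$ and $s\in[T]$.

**Step 2: The classes.** The *cuts* of $Q$ are the nonzero polynomials $p_{Q,i}-y$ with $y\in(x_j/\nu)\mathbb Z\cap[-1,1]$. There are at most $3\nu^2/x_j$ of them. A cube with $A_Q=\emptyset$ has no cuts.

Put $a$ and $a'$ in the same class if two conditions hold. First, $\theta_a$ and $\theta_{a'}$ lie in the same dyadic cube $q$ of side $2^{-J}$. Second, every cut of every dyadic cube containing $q$ has the same sign at the two points.

**Step 3: Counting the classes.** Let $n_j(q)$ be the number of cuts of the cube of side $2^{-j}$ containing $q$ that vanish somewhere on $q$. All other cuts have constant sign on $q$. By Theorem A.1, $q$ contributes at most $C(1+\sum_jn_j(q))^K$ classes.

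Choose $q$ uniformly among all $2^{JK}$ cubes. We have $n_j(q)\le C/x_j$, and Theorem A.2 gives $\mathbb En_j(q)\le Cx_j^{-1}2^{-(J-j)}$. Hence
$$\mathbb E\,n_j(q)^K\le Cx_j^{-K}2^{-(J-j)}=C2^{-(J-j)/2}.$$
By Minkowski's inequality,
$$\Big(\mathbb E\big(1+\textstyle\sum_jn_j(q)\big)^K\Big)^{1/K}\le1+C\displaystyle\sum_{j\le J}2^{-(J-j)/(2K)}\le C.$$
There are therefore at most $C2^{JK}$ classes.

**Step 4: The filters.** Let $a,a'$ be in one class, and let $Q$ be their common cube of side $2^{-j}$. Put $w_i=p_{Q,i}(\theta_a)-p_{Q,i}(\theta_{a'})$. Then $|w_i|\le x_j/\nu$, since otherwise some cut would separate the two points. So $W^{(j)}=\sum_iw_iB^{a-a_i}$ has norm $\|W^{(j)}\|_1\le x_j$ and reach at most $S$.

Every integer $t\in I$ equals $a+s-1$ for some $s\in[T]$. Subtracting (2) for $a'$ from (2) for $a$ gives, on $I$,
$$|(\Delta_{a-a'}-W^{(j)})f|\le C2^{-j\alpha}=C2^{-J\alpha}x_j^{-\beta}.$$
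We obtain (1) in three cases.

- If $x\ge2$, take $W=\Delta_{a-a'}$.
- If $x_0\le x<2$, take $W=W^{(j)}$ for the largest $j$ with $x_j\le x$. Then $x\le2x_j$.
- If $x<x_0$, take $W=0$. The error is at most $2\Gamma$, while $2^{-J\alpha}x^{-\beta}\ge1$. ∎

## B Proofs - A Seminorm on Lags

For $r\in(0,1]$, let $J(r)$ be the least $J\ge0$ with $C_12^{-J\alpha}\le\delta r^{\beta+1}$. Call $u$ *$r$-regular* if $|u|\le rS$ and $u=a-a'$ for some $a,a'$ in one class of $\Pi_{J(r)}$.

Apply (1) with $rx$ in place of $x$. For every $r$-regular $u$ and every $x>0$, we get a filter $W$ of reach at most $S$ with
$$\|W\|_1\le rx,\qquad|(\Delta_u-W)f|\le r\delta x^{-\beta}\quad\text{on }I.\tag{3}$$
Define
$$\|v\|_*=\inf\Big\{\sum_ir_i:\ v=\sum_iu_i,\ \ u_i\text{ is }r_i\text{-regular}\Big\}\in[0,\infty],$$
where the sums are finite and may be empty. This function is symmetric, is subadditive, and vanishes at zero. We call any such function on $\mathbb Z$ a *seminorm*.

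**Lemma B.1.** *For $r\in(0,1]$, at least $cS\delta^{K/\alpha}r^\kappa$ integers satisfy $\|v\|_*\le r$.*

*Proof.* The partition $\Pi_{J(r)}$ has at most $C(\delta r^{\beta+1})^{-K/\alpha}$ classes. Divide $A$ into at most $2/r$ intervals of diameter at most $rS$. Some class meets some interval in at least
$$cSr(\delta r^{\beta+1})^{K/\alpha}=cS\delta^{K/\alpha}r^\kappa$$
points. Subtracting one of these points from each of them gives distinct $r$-regular lags. ∎

**Lemma B.2.** *If $\|v\|_*<1$, then $|v|\le S$ and $|\Delta_v^mf(t)|\le C\delta$ for $b+2mS\le t\le b+T-2mS$.*

*Proof.* Write $v=\sum_iu_i$, where $u_i$ is $r_i$-regular and $\sum_ir_i\le1$. The partial sums $v_i=u_1+\dots+u_i$, with $v_0=0$, satisfy $|v_i|\le S$. Also,
$$\Delta_v=\sum_iB^{v_{i-1}}\Delta_{u_i}.$$
For $j\ge0$, replace each $\Delta_{u_i}$ in this sum by the filter from (3) with $x=2^{-j}$. The result is a filter $W_j$ of reach at most $2S$ with
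$$\|W_j\|_1\le2^{-j},\qquad|(\Delta_v-W_j)f|\le\delta2^{j\beta}\quad\text{on }I'=[b+2S,\ b+T-S].\tag{4}$$
Put $W_{-1}=\Delta_v$, so that (4) also holds for $j=-1$. Since $\|W_j^m\|_1\to0$, we have in the $\ell_1$ norm
$$\Delta_v^m=\sum_{j\ge0}(W_{j-1}^m-W_j^m)=\sum_{j\ge0}U_j(W_{j-1}-W_j),\qquad U_j=\sum_{i=0}^{m-1}W_{j-1}^iW_j^{m-1-i}.$$
The filter $U_j$ has reach at most $2(m-1)S$, and $\|U_j\|_1\le m2^{-(j-1)(m-1)}$. By (4), $|(W_{j-1}-W_j)f|\le2\delta2^{j\beta}$ on $I'$.

For $t$ in the stated range, every time within $2(m-1)S$ of $t$ lies in $I'$. Therefore
$$|\Delta_v^mf(t)|\le m2^m\delta\sum_{j\ge0}2^{-j(m-1-\beta)}\le C\delta,$$
because $m-1>\beta$. ∎

## C Proofs - Progressions of Bounded Rank

### C.1 Helper Lemmas

For the next statement, allow the lengths $L_i$ in Definition 2.2 to be positive reals. Rounding them down does not change the set. Write $P_x$ for the progression with the same generators and lengths $xL_i$. Call $P$ *proper* if the sums that define it are all distinct.

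**Theorem C.1 (Tao and Vu [12, Theorem 1.10], with $t=1$).** *For each $d$ there is $C_d\ge1$ with the following property. For every progression $P$ of rank at most $d$, there is a proper progression $Q$ of rank at most $d$ such that $Q\subseteq P$ and $P_x\subseteq Q_{C_dx}$ for all $x>0$.*

**Lemma C.1.** *Let $\kappa\ge1$ and $V>0$. Let $\|\cdot\|_*$ be a seminorm on $\mathbb Z$ whose balls $\mathcal B(r)=\{v:\|v\|_*\le r\}$ satisfy $|\mathcal B(r)|\ge Vr^\kappa$ for all $r\in(0,1]$. Then $\mathcal B(1/2)$ contains a progression of rank at most $d=2\lfloor\kappa\rfloor+1$ with at least $c_\kappa V$ elements, where $c_\kappa>0$ depends only on $\kappa$.*

*Proof.* Let $k=\lfloor\kappa\rfloor+1$, so that $k>\kappa$ and $d=2k-1$. Choose the following constants in order:

- an integer $\lambda\ge3C_d$ with $(\lambda/(3C_d))^k\ge\lambda^\kappa$;
- an integer $n\ge1$ with $n^k\ge(\lambda+kn)^\kappa$;
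- $\Lambda=\lambda+kn$ and $\varepsilon=\big(n2^d(3n)^k\lambda^\kappa\big)^{-1}$.

Call $r$ *good* if $\mathcal B(r)$ contains a progression of rank at most $d$ with at least $\varepsilon Vr^\kappa$ elements. Every sufficiently small $r$ is good, by the progression $\{0\}$.

We claim that if $r\le1/(2\Lambda)$ is good, then $\lambda r$ or $\Lambda r$ is good. Iterating the claim gives a good $r\in(1/(2\Lambda),1/2]$, which proves the lemma. Let $P\subseteq\mathcal B(r)$, with integer lengths, witness that $r$ is good.

**Step 1: Dilate and reduce the rank.** The dilate $P_\lambda$ is the sum of $\lambda$ copies of $P$, so it lies in $\mathcal B(\lambda r)$. Apply Theorem C.1 to $P_\lambda$. We obtain a proper progression $Q\subseteq\mathcal B(\lambda r)$, with lengths $L_i$, such that $P\subseteq Q_{C_d/\lambda}$.

Form $Q'\subseteq Q$ by keeping only the generators with $C_dL_i/\lambda\ge1$, and let $j$ be their number. The other generators contribute nothing to $Q_{C_d/\lambda}$. Taking products over the retained generators,
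$$|P|\le\prod_i\frac{3C_dL_i}\lambda,\qquad|Q'|=\prod_i(2\lfloor L_i\rfloor+1)\ge\prod_iL_i.$$
Hence $|Q'|\ge(\lambda/(3C_d))^j|P|$.

If $|Q'|\ge\varepsilon V(\lambda r)^\kappa$, then $\lambda r$ is good. By the choice of $\lambda$, this happens whenever $j\ge k$. We may therefore assume that
$$j\le k-1,\qquad\varepsilon Vr^\kappa\le|Q'|<\varepsilon V(\lambda r)^\kappa.\tag{5}$$

**Step 2: Add $k$ generators.** Let $E$ be a progression of rank at most $d$ with $|E|\le(3n)^k|Q'|$. The set $E-E$ is covered by $2^d$ translates of $E$. Since $\mathbb Z$ is torsion-free, the number of $u$ such that $iu\in E-E$ for some $i\in[n]$ is at most $n2^d|E|$. By (5) and the choice of $\varepsilon$, this is less than $Vr^\kappa$.

So some $u\in\mathcal B(r)$ makes the sets $E,E+u,\dots,E+nu$ pairwise disjoint. The progression $E'=E+\{-n,\dots,n\}u$ then satisfies $n|E|\le|E'|\le3n|E|$.

Starting from $Q'$, we may repeat this step $k$ times. The resulting progression has rank at most $2k-1=d$ and lies in $\mathcal B((\lambda+kn)r)$. Its size is at least
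$$n^k\varepsilon Vr^\kappa\ge\varepsilon V(\Lambda r)^\kappa.$$
Thus $\Lambda r$ is good. ∎

### C.2 Proof of Theorem 2.1

By Lemma B.1, Lemma C.1 applies to the seminorm of Appendix B with $V=cS\delta^{K/\alpha}$. Lemma B.2 shows that the resulting progression lies in $[-S,S]$ and satisfies the bound on $\Delta_v^mf$. The seminorm is defined through the partitions $\Pi_J$, so the progression depends on $f$ only through its latent variables. ∎

## D Proofs - Forecasting Analysis

### D.1 Helper Lemmas

**Filter Norms.** Each filter $1-D_E$ has lags in $[H,mS]$ and coefficients of size at most $2^m/M$. Also, $\|D_E\|_1\le2^m$. Using
$$1-\prod_iD_{E_i}=\sum_i(1-D_{E_i})\prod_{i'<i}D_{E_{i'}},$$
we see that every $\varphi\in\Phi(M,H)$ has lags in $[H,T/24]$ and satisfies
$$\|\varphi\|_1\le C,\qquad\|\varphi\|_\infty\le C/M,\qquad\|\varphi\|_2^2\le C/M.\tag{6}$$
The filters $\varphi'(1-\varphi)$ also satisfy (6), and their lags lie in $[H,T/12]$.

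**Noise.** The variables $\xi(t)=Y(t)-f(t)$, $t\in[T]$, are independent and centered, with variance at most $C/\rho$. For $|\mu|\le1$, Property 2.2 gives $\mathbb Ee^{\mu X(t)}\le1+\mu f(t)+C_0\mu^2$ for a constant $C_0$. Since $\mathbb Ee^{\lambda Y(t)}=1+\rho(\mathbb Ee^{\lambda X(t)/\rho}-1)$, we obtain
$$\mathbb Ee^{\lambda\xi(t)}\le e^{C_0\lambda^2/\rho}\qquad\text{for }|\lambda|\le\rho.\tag{7}$$

**Lemma D.1.** *There is a constant $c_1>0$ such that, if $M+H\le c_1T$, some $\varphi^*\in\Phi(M,H)$ satisfies*
$$|(1-\varphi^*)f(t)|\le C\Big(\frac{M+H}T\Big)^{\alpha/K}\qquad\text{for }7T/12\le t\le5T/4.\tag{8}$$

*Proof.* For small $c_1$ we have $T\ge48Rm$, and hence $S\ge T/(48Rm)$. Write $f=\sum_if^{(i)}$ as in Property 2.1. Apply Theorem 2.1 to each $f^{(i)}$ with $b=\lfloor T/2\rfloor$. Choose $\delta$ so that the size bound $cS\delta^{K/\alpha}$ equals $2(M+H)$. For small $c_1$, this $\delta$ is at most $1$.

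The resulting progressions $P_i$ are symmetric, so $E_i=P_i\cap[H,\infty)$ has at least $M$ elements. Put $\varphi^*=1-\prod_iD_{E_i}$. Then
$$(1-\varphi^*)f=\sum_i\Big(\prod_{i'\ne i}D_{E_{i'}}\Big)D_{E_i}f^{(i)}.$$
This is at most $C\delta$ in absolute value on $[b+(R+1)mS,\ b+T-2mS]$, an interval that contains $[7T/12,5T/4]$. ∎

### D.2 Proof of Theorem 4.1

If $\log T>\rho T$ or $M+H>c_1T$, the bracket in the claimed bound is at least a positive constant, and clipping suffices. Otherwise, $\rho M\ge\log T$ and Lemma D.1 applies. Write $\tau=T+H$ and $\delta=((M+H)/T)^{\alpha/K}$.

Let $\psi$ be one of the at most $2T^{4dR}$ filters $\varphi$ or $\varphi'(1-\varphi)$. By (6) and (7),
$$\mathbb Ee^{\lambda(\psi\xi)(\tau)}\le e^{C\lambda^2/(\rho M)}\qquad\text{for }|\lambda|\le c\rho M.$$
Take $\lambda=\pm c\sqrt{\rho M\log T}$ and apply Markov's inequality and a union bound. With probability at least $1-T^{-10}$, all these filters satisfy
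$$|(\psi\xi)(\tau)|\le\zeta:=C\sqrt{\log T/(\rho M)}.$$

On this event, (6) and (8) give $\operatorname{score}(\hat\varphi)\le\operatorname{score}(\varphi^*)\le C\delta+\zeta$. Since filters commute, at time $\tau$ we have
$$f-\hat\varphi Y=(1-\hat\varphi)(1-\varphi^*)f+\varphi^*(1-\hat\varphi)Y-\varphi^*(1-\hat\varphi)\xi-\hat\varphi\xi.$$
The four terms are bounded in absolute value by $C\delta$, $\operatorname{score}(\hat\varphi)$, $\zeta$ and $\zeta$, respectively. Clipping cannot increase the error, so $|\hat f(\tau)-f(\tau)|\le C\delta+3\zeta$.

Substituting the value of $M$ proves the first assertion. The exceptional event adds at most $4R^2\Gamma^2T^{-10}$ to the expected squared error, which proves the second. ∎

### D.3 Proof of Theorem 4.2

As before, clipping lets us assume $M+1\le c_1T$. Write $e_\varphi(t)=p_\varphi(t)-f(t)$. This quantity depends only on data from before time $t$, and $|e_\varphi(t)|\le2R\Gamma$. By (6) and (8), for $3T/4<t\le T+1$,
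$$\mathbb Ee_{\varphi^*}(t)^2\le C(M/T)^{2\alpha/K}+\frac C{\rho M}\le C(\rho T)^{-2\alpha/(2\alpha+K)}.\tag{9}$$

Let $\lambda=c_0\rho$ and define
$$\Omega_t=\sum_{\varphi\in\Phi}\exp\Big(-\lambda\sum_{t'\in\mathcal T,\ t'\le t}\big(e_\varphi(t')^2-2\xi(t')e_\varphi(t')\big)\Big).$$
Because $(Y-p_\varphi)^2-\xi^2=e_\varphi^2-2\xi e_\varphi$, the summands of $\Omega_{t-1}$ are proportional to the weights $w_t(\varphi)$.

Choose $c_0$ so that $4R\Gamma c_0$, $8C_0c_0$ and $2R^2\Gamma^2c_0$ are all at most $1$. Using (7), the inequality $e^{-x}\le1-x/2$ on $[0,1]$, and convexity of the square,
$$\mathbb E\Big[\frac{\Omega_t}{\Omega_{t-1}}\,\Big|\,\text{past}\Big]\le\sum_\varphi w_t(\varphi)e^{-\lambda e_\varphi(t)^2/2}\le1-\frac\lambda4\big(\hat f(t)-f(t)\big)^2.$$
Now use $\log x\le x-1$ and sum over $t\in\mathcal T$:
$$\mathbb E\log\Omega_T\le\log|\Phi|-\frac\lambda4\sum_{t\in\mathcal T}\mathbb E\big(\hat f(t)-f(t)\big)^2.$$
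Keeping only the summand $\varphi^*$ gives $\mathbb E\log\Omega_T\ge-\lambda\sum_{t\in\mathcal T}\mathbb Ee_{\varphi^*}(t)^2$. The theorem follows from these two inequalities, (9), and $\log|\Phi|\le2dR\log T$. ∎

## E Proofs - Lower Bounds

We use Le Cam's testing bound [13] in the following form. Suppose two priors give the target fixed values at distance $a$, and the resulting laws of the data have total variation distance at most $1/2$. Then every estimator has average squared error at least $a^2/16$ under the two priors. The total variation condition holds if the Kullback–Leibler or $\chi^2$ divergence is at most $1/2$.

### E.1 Helper Lemma

Fix a smooth function $h:\mathbb R\to[0,1]$ supported in $[-1,1]$ with $h(0)=1$.

**Lemma E.1.** *There is a constant $c_2>0$ such that, with $a_p=c_2p^{-\alpha/K}$, the following are LVM series:*

*(a) every $p$-periodic series bounded by $a_p$, with latent variables that depend only on $p$;*

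*(b) the series $f(t)=a_ph((t-T-H)/H)$, where $p=\lfloor T/H\rfloor+1$.*

*Proof.* Let $n=\lceil p^{1/K}\rceil$. Choose $p$ distinct cubes of the grid of side $1/n$ in $[0,1)^K$, with lower corners $z_0,\dots,z_{p-1}$. Fix a smooth function $\chi$ supported in $(0,1)^K$ and equal to $1$ on $[1/4,3/4]^K$. Consider
$$g(\theta)=a_p\sum_i\chi(n(\theta-z_i))\,h_i\big(n(\theta-z_i)_1\big),$$
where the functions $h_i$ and their first $\ell+1$ derivatives are bounded by a constant.

The summands have disjoint supports. So the derivatives of $g$ of order $j\le\ell+1$ are bounded by $Ca_pn^j$. The derivatives of order $\ell$ therefore change by at most
$$Ca_pn^\ell\min(1,nx)\le Ca_pn^\alpha x^{\alpha-\ell}$$
over a distance $x$. For small $c_2\le\Gamma$, this gives $g\in\mathcal H(\alpha,\mathcal L)$.

For (a), let $\theta_t$ be the center of cube number $t\bmod p$. In column $s$, let $h_i$ be the constant value of $f/a_p$ on the residue class of $i+s-1$.

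For (b), write $t=(i+y)H$ with $i$ an integer and $0\le y<1$. Set
$$\theta_t=z_i+\tfrac1n\big(\tfrac14+\tfrac y2,\tfrac12,\dots,\tfrac12\big).$$
In column $s$, take $h_i(x)=h\big(i+2x-\tfrac12+(s-1-T-H)/H\big)$.

In both cases, $g_s(\theta_t)=f(t+s-1)$. ∎

### E.2 Proof of Theorem 4.3

**The Horizon Term.** The series in Lemma E.1(b) vanishes on $[T]$, so it produces the same data as the zero series. Its value at $T+H$ is $a_p\ge c(H/T)^{\alpha/K}$.

**The Logarithmic Term.** Let $q=\lceil(\rho T/\log(\rho T))^{K/(2\alpha+K)}\rceil$ and $a=c_3q^{-\alpha/K}$, with $c_3$ small. For each prime $p\in[q,2q]$, let
$$f_p(t)=a\,\mathbf 1\{t\equiv T+H\pmod p\}.$$
These are LVM series by Lemma E.1(a). For large $q$ there are at least $\sqrt q$ of them.

Let $Z_p$ be the likelihood ratio of $f_p$ against the zero series. Let $n_{pp'}$ count the times in $[T]$ at which both $f_p$ and $f_{p'}$ are nonzero. Since $a\le\gamma$,
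$$\mathbb E_0Z_pZ_{p'}=\big(1-\rho+\rho e^{a^2/\gamma^2}\big)^{n_{pp'}}\le\exp(2\rho a^2n_{pp'}/\gamma^2).$$
We have $n_{pp}\le2T/q$, and $n_{pp'}\le T/q^2+1$ for $p\ne p'$. Also,
$$\rho a^2T/q\le c_3^2\log(\rho T)\le Cc_3^2\log q.$$
For small $c_3$, the terms with $p=p'$ are thus at most $q^{1/4}$. The other terms are $1+o(1)$ as $q\to\infty$.

The uniform mixture of the $f_p$ therefore has $\chi^2$ divergence at most $q^{-1/4}+o(1)$ from the zero series. Every $f_p$ equals $a$ at $T+H$, so the testing bound gives error at least $ca^2$. Taking the larger of this bound and the horizon bound proves the first assertion.

**Known Latent Variables.** Let $p=\lceil(\rho T)^{K/(2\alpha+K)}\rceil$ and $a=c_3p^{-\alpha/K}$. Draw $f$ uniformly from the $p$-periodic series with values $\pm a$. By Lemma E.1(a), all these series share the same latent variables.

The laws for two series that differ on one residue class have Kullback–Leibler divergence at most
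$$\frac{4\rho Ta^2}{p\gamma^2}\le\frac{4c_3^2}{\gamma^2}\le\frac12.$$
Condition on the other residue classes and apply the testing bound. For each $t$, every estimator of $f(t)$ has Bayes squared error at least $ca^2$, even when it uses all $T$ observations. This proves both remaining bounds. ∎

### E.3 Proof of Proposition 4.1

Write $s=\alpha/K$ and set
$$p=\big\lceil T^{\min(1,\,1/(2s))}\big\rceil,\qquad a=\frac{c_4\,p^{-(s-1/2)_+}}{\sqrt{\log(4p)}},\qquad f(t)=a\,\mathbf 1\{t\equiv T+1\pmod p\}.$$
For $G\ge p$, this series is itself an LRF of order at most $G$.

For smaller $G$ we use Maurey's sampling argument. With $k$ uniform on $[p]$,
$$f(t)=a\,\mathbb E\cos\big(2\pi k(t-T-1)/p\big).$$
For $2\le G<p$, average $\lfloor G/2\rfloor$ independent samples. The average is an LRF of order at most $G$. By Hoeffding's inequality and a union bound over the $p$ residues, some such average is uniformly within $Ca\sqrt{\log(4p)/G}$ of $f$. For $G=1$, the zero series satisfies the same bound. When $c_4$ is small, this error is at most $G^{-s}$ for every $G<p$. So both $f$ and the zero series belong to the class.

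The Kullback–Leibler divergence between their laws is at most
$$a^2T/(2p)\le c_4^2\,T\,p^{-\max(1,2s)}\le c_4^2\le1/2.$$
Their values at $T+1$ differ by $a$. The testing bound gives error at least
$$a^2/16\ge c\,T^{-(1-1/(2s))_+}/\log T.\qquad∎$$
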